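# Optimality of a subspace quasi-Newton method among deterministic methods for convex functions smooth in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Quasi-Newton methods started from a multiple of the identity use quadratic models and stay in the span of the computed gradients. We show that these restrictions cost only a constant factor in convex minimization, when a bound on the Euclidean distance to a minimizer is given. For every norm in which the gradient is Lipschitz, we determine the deterministic evaluation complexity up to absolute constants, in terms of volumes spanned by vectors of the dual ball. One subspace BFGS method with cutting planes attains it without knowing the norm, while the lower bound covers methods that know the norm and may evaluate anywhere. The result extends to anisotropic Hölder conditions, with a constant depending on the exponent, and to nonsmooth functions up to a logarithmic factor. We also determine how many gradients a subspace method must accept, for differentiable functions whose subspace minimizers exist.

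**Mathematics Subject Classification** 65K05 · 90C25 · 90C53 · 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex. An *evaluation* at $x$ returns $f(x)$ and a subgradient $g(x)$. We are given a point $x_1$, a tolerance $\varepsilon>0$, and a number $R>0$ such that some minimizer $x^*$ satisfies $\|x^*-x_1\|\le R$ in the Euclidean norm. We seek an *$\varepsilon$-solution*, that is, a point $x$ with $f(x)-f^*\le\varepsilon$, where $f^*=f(x^*)$.

A quasi-Newton method obtains its trial step from a model $g^Ts+\frac12s^TBs$. If the first matrix is $\sigma I$, the usual updates keep all steps in the span of the computed gradients. Siegel [19] and Gill and Leonard [6] used this fact in line search methods. Wang and Yuan [21] proved it for trust region methods, and found that the dimension stayed far below $n$ on most of their large test problems. Two questions arise. Is anything lost by using quadratic models in this subspace, compared with a method designed for the geometry of $f$? And what property of $f$ decides how large the subspace must be?

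A Lipschitz constant says nothing about directions, so we describe smoothness by a function.

**Definition 1.1** Let $1\le p\le2$. A *modulus of order $p$* is an even convex function $\omega:\mathbb R^n\to[0,\infty)$ such that

$$t^p\omega(s)\le\omega(ts)\le t^2\omega(s)\qquad\text{for all } s \text{ and all } t\ge1. \tag{2}$$

The class $\mathcal F(\omega)$ consists of the convex functions satisfying

$$f(x+s)\le f(x)+g^Ts+\omega(s)\qquad\text{for all }x,\ s\text{ and }g\in\partial f(x). \tag{3}$$

For any norm or seminorm $|\cdot|$, the function $L|s|^p$ is a modulus of order $p$. It describes Lipschitz gradients if $p=2$, Hölder gradients if $1<p<2$, and nonsmooth functions if $p=1$. Sums and maxima of such terms, with different norms and exponents, are moduli too.

Let $\mathcal C=\mathcal C(\omega,R,\varepsilon)$ be the least number of evaluations with which a deterministic method can guarantee an $\varepsilon$-solution for all $f\in\mathcal F(\omega)$ having a minimizer within distance $R$ of $x_1$. The method may know $\omega$ and may evaluate anywhere. Put

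$$\omega^*(y)=\sup_s\{y^Ts-\omega(s)\},\qquad W_\delta=\{y:\omega^*(y)\le\delta\}.$$

The set $W_\delta$ is compact, convex and symmetric. For $\omega=L|s|^p$ it is a multiple of the dual unit ball. Write $\operatorname{vol}(w_1,\dots,w_k)$ for the $k$-dimensional volume of the parallelepiped spanned by the $w_i$, and define

$$\mathcal V=\max\left\{\ln\frac{\operatorname{vol}(w_1,\dots,w_k)}{(\varepsilon\sqrt k/R)^k}\ :\ 0\le k\le n,\quad w_1,\dots,w_k\in W_{\varepsilon/k}\right\}, \tag{4}$$

where the term for $k=0$ is zero. Our main result (Theorems 3.1 and 4.1) is that, for an absolute constant $c>0$ and all $n,\omega,R,\varepsilon$,

$$c\,(p-1)\,\mathcal V-1\ \le\ \mathcal C\ \le\ 10^5(1+\mathcal V). \tag{5}$$

The upper bound is attained by one subspace BFGS method whose only inputs are $x_1$, $R$ and $\varepsilon$. For $p=1$ we prove a lower bound that loses a logarithmic factor. The answer to the second question is a companion of (4), in which the $w_i$ must be orthogonal (Theorem 5.1).

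For the Euclidean norm, the complexity theory goes back to Nemirovski and Yudin [15]; see [22] for recent results covering all dimensions. The universal method of Nesterov [16] adapts to the Hölder exponent in a given norm. Guzmán and Nemirovski [7] proved lower bounds for $\ell_q$ norms, with a logarithmic loss at $q=\infty$. Recent papers [3,10,11] obtain rates that are optimal up to logarithms when the domain and the smoothness are described by two different $\ell_q$ norms. They allow non-Euclidean domains, which we do not consider.

Liu et al. [9] adapt to the spectrum of a quadratic function, and treat other functions under a Lipschitz Hessian. The quasi-Newton bounds of Mokhtari and Patitucci [13] also assume a Lipschitz Hessian. The closest algorithmic idea is due to Bubeck and Lee [2], who combined BFGS with cutting planes in the gradient span and analyzed an unaccelerated steepest descent version. To our knowledge, neither the complexity for an arbitrary smoothness norm nor a method that is optimal for all norms was known.

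Section 2 collects the volume estimates. The algorithm is analyzed in Sect. 3, and the lower bound, which is the main part of the work, is proved in Sect. 4. Section 5 treats the dimension of the subspace, and Sect. 6 gives consequences. Exact arithmetic is assumed throughout.

## 2 Volume properties of gradient differences

The sets $W_\delta$ enter through the following standard inequalities.

**Lemma 2.1** *We have $\omega^*(ty)\le t^2\omega^*(y)$ for $0<t\le1$. If $f\in\mathcal F(\omega)$, $g\in\partial f(x)$ and $g'\in\partial f(x')$, then*

$$\omega^*(g'-g)\le f(x)-f(x')-g'^T(x-x'),\qquad 2\omega^*(g'-g)\le(g'-g)^T(x'-x). \tag{6}$$

*Proof* By (2), $\omega(ts)\ge t^2\omega(s)$ for $t\le1$. Substituting $ts$ for $s$ in the definition of $\omega^*(ty)$ gives the first claim. Next,
$$f(x')+g'^T(x+s-x')\le f(x+s)\le f(x)+g^Ts+\omega(s).$$
Taking the supremum over $s$ gives the first inequality of (6). The second follows by exchanging the two points and adding. □

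For a compact set $U\subset\mathbb R^n$ and $\rho>0$, let

$$D(U,\rho)=\max_{S\subset U,\ |S|\le n}\ \ln\frac{\operatorname{vol}(S)}{\rho^{|S|}},\qquad\operatorname{vol}(\emptyset)=1.$$

**Lemma 2.2** *Let $w_1,\dots,w_m\in U$, with repetitions allowed. Let $\mu_j\ge0$, and let $\Pi$ be an orthogonal projector. Then*

$$\det\Big(I+\rho^{-2}\sum_j\mu_j\Pi w_jw_j^T\Pi\Big)\le e^{2D(U,\rho)}\prod_j(1+\mu_j).$$

*Proof* By the Cauchy–Binet formula, the determinant equals
$$\sum_{J\subset\{1,\dots,m\}}\rho^{-2|J|}\operatorname{vol}(\Pi w_j:j\in J)^2\prod_{j\in J}\mu_j .$$
Projection does not increase volumes, and dependent families have volume zero. □

**Lemma 2.3** *If $K\ge\max\{1,\mathcal V\}$ is an integer and $\rho\ge e\varepsilon\sqrt K/R$, then $D(W_{\varepsilon/K},\rho)\le\mathcal V$.*

*Proof* Take $k$ vectors of $W_{\varepsilon/K}$. If $k\le K$, they lie in $W_{\varepsilon/k}$, and (4) bounds their volume by $e^{\mathcal V}\rho^k$.

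If $k>K$, order them so that each is the remaining vector farthest from the span of its predecessors. These distances are nonincreasing, and their product is the volume. The product of the first $K$ is at most $e^{\mathcal V}(\varepsilon\sqrt K/R)^K\le\rho^K$. Hence all later distances are at most $\rho$, and the volume is at most $\rho^k$. □

## 3 The algorithm

The algorithm takes a quasi-Newton step from a point between the current iterate and an estimate of $x^*$, as in linear coupling [1]. If the model fails, the matrix is updated. Otherwise the step either reduces $f$ sufficiently or gives a cut that improves the estimate. The estimate is the center of an ellipsoid, chosen by a regularized form of the inscribed ellipsoid rule [20].

The parameters $K,\Delta,H>0$ are specified below. A vector $v=(v',v'')\in\mathbb R^n\times\mathbb R$ represents the point $z(v)=x_1+\Delta v'$ and the level $t(v)=f(x_1)+Hv''$. For a symmetric positive definite matrix $P$ of order $n+1$ and for $h>0$, put

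$$J(v,P)=\tfrac12\big(\|v\|^2+\operatorname{tr}P^2-n-1\big)-\ln\det P,\qquad\varphi(h)=\frac{K\varepsilon}h+\ln\frac Hh .$$

The subproblem at iteration $k$ is the convex program

$$\min_{v,P}\ \Psi_k(v,P)\equiv J(v,P)+\varphi\big(f(x_k)-t(v)\big) \tag{7}$$

$$\text{s.t.}\quad t(v)<f(x_k),\qquad a_j^Tv+\|Pa_j\|\le a_j^Tv_j\quad(j\in I_k). \tag{8}$$

The last constraints say that the ellipsoid $\{v+Pu:\|u\|\le1\}$ satisfies all stored cuts. Let $\Psi_k^*$ be the infimum, which is $+\infty$ if (8) is infeasible.

**Algorithm 1** (A subspace BFGS method with cutting planes)

*Step 1.* Given $x_1,R,\varepsilon$, evaluate $f(x_1)$ and $g_0=g(x_1)$. If $g_0=0$, return $x_1$. Set $K=\max\{1,\lceil\ln(R\|g_0\|/\varepsilon)\rceil\}$.

*Step 2.* Set $\sigma=64K^2\varepsilon/R^2$, $\Delta=R/(32\sqrt K)$, $H=\Delta\|g_0\|$, $A_1=B_1=\sigma I$, $I_1=\emptyset$ and $k=1$.

*Step 3.* If (8) is infeasible, return $x_k$. Otherwise find a feasible pair with $\Psi_k(v_k,P_k)\le\Psi_k^*+1/60$. If $\Psi_k(v_k,P_k)>1033K$, return $x_k$.

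*Step 4.* Using two evaluations, compute

$$h_k=f(x_k)-t(v_k),\qquad\theta_k=\frac{h_k+\varepsilon}{h_k+\varepsilon+K\varepsilon},\qquad u_k=(1-\theta_k)x_k+\theta_kz(v_k),$$

$$g_k=g(u_k),\qquad s_k=-\tfrac18B_k^{-1}g_k,\qquad\gamma_k=-\tfrac12g_k^Ts_k,\qquad y_k=g(u_k+s_k)-g_k .$$

*Step 5.* Carry out the first applicable case. Those of $x_k,A_k,B_k,I_k$ that it does not mention are kept.

- (a) *Update.* If $f(u_k+s_k)>f(u_k)-\gamma_k+\varepsilon/(8K)$, set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad A_{k+1}=A_k+\frac{y_ky_k^T}{y_k^Ts_k}.$$
- (b) *Descent.* If $f(u_k+s_k)\le f(x_k)-\theta_kh_k/2$, set $x_{k+1}=u_k+s_k$.
- (c) *Cut.* Set $a_k=(\Delta g_k,-H)$ and $I_{k+1}=I_k\cup\{k\}$.

*Step 6.* If $\ln\det(A_{k+1}/\sigma)>4K$, double $K$ and go to Step 2. Otherwise increase $k$ by one and go to Step 3.

The step $s_k$ minimizes the quadratic model in the trust region $s^TB_ks\le g_k^TB_k^{-1}g_k/64$. The additive tolerance in (a) plays the same role as in [16]. We call the iterations with one value of $K$ a *cycle*.

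**Lemma 3.1** *Within a cycle, $0\prec B_j\preceq A_k$ for $j\le k$. If $m$ updates precede iteration $k$, then $\det(A_k/\sigma)\ge4^m$. If also $f\in\mathcal F(\omega)$ and $K\ge\mathcal V$, then $\ln\det(A_k/\sigma)\le4\mathcal V$.*

*Proof* In case (a), convexity gives $g(u_j+s_j)^Ts_j\ge f(u_j+s_j)-f(u_j)$. Hence

$$y_j^Ts_j>\gamma_j+\frac\varepsilon{8K}=4s_j^TB_js_j+\frac\varepsilon{8K}. \tag{9}$$

The BFGS update therefore preserves positive definiteness and multiplies the determinant by $y_j^Ts_j/s_j^TB_js_j>4$. Induction gives $B_j\preceq A_j\preceq A_k$, which proves the first two claims.

We now compare two determinant bounds, in the tradition of [4]. By (9) and Lemma 2.1, the vector $w_j=y_j\sqrt{\varepsilon/(8Ky_j^Ts_j)}$ lies in $W_{\varepsilon/K}$. Moreover,
$$A_k/\sigma=I+\rho^{-2}\sum_jw_jw_j^T,\qquad\rho^2=8K\varepsilon^2/R^2,$$
where the sum is over the updates. Since $8>e^2$, Lemmas 2.2 and 2.3 give $4^m\le\det(A_k/\sigma)\le2^me^{2\mathcal V}$. Thus $2^m\le e^{2\mathcal V}$, and the last claim follows. □

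**Lemma 3.2** *Let $\mathcal G$ be the span of the subgradients computed so far, and let $r=\dim\mathcal G$. Problem (7)–(8) reduces to a problem of the same form in $\mathcal G\times\mathbb R$. If Step 3 solves the reduced problem, every evaluation is made in $x_1+\mathcal G$.*

*Proof* Let $\Pi$ be the projector onto $\mathcal G\times\mathbb R$, which contains all $a_j$. Replace $v$ by $\Pi v$ and $P^2$ by $\Pi P^2\Pi+I-\Pi$. This changes neither $t(v)$ nor the constraints. It does not increase $J$, by Fischer's determinant inequality and the inequality $\lambda-1-\ln\lambda\ge0$.

We may thus take $z(v_k)\in x_1+\mathcal G$. As in [19,21], induction shows that $B_k-\sigma I$ and $A_k-\sigma I$ have ranges in $\mathcal G$, and that $s_k\in\mathcal G$ once $g_k$ is known. □

With an orthonormal basis of $\mathcal G$, the linear algebra that involves $n$ costs $O(nr)$ per iteration. The reduced subproblem has $O(r^2)$ variables and is solved only to a fixed absolute accuracy. We show next that each descent or cut raises its value.

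**Lemma 3.3** *We have $\Psi_1^*\ge0$. In case (a), $\Psi_{k+1}^*=\Psi_k^*$. In cases (b) and (c), $\Psi_{k+1}^*\ge\Psi_k^*+1/10$.*

*Proof* For $k=1$ and $h=f(x_1)-t(v)$, we have $\Psi_1\ge\frac12(h/H)^2+\ln(H/h)>0$. Case (a) leaves the subproblem unchanged.

In the other cases, let $(\hat v,\hat P)$ be feasible at iteration $k+1$. It is then feasible at iteration $k$. As $\ln(9/8)-1/60>1/10$, it suffices to prove

$$\Psi_k(v_k,P_k)+\Psi_{k+1}(\hat v,\hat P)\ge2\Psi_k^*+\ln(9/8). \tag{10}$$

Write $P_k^2=CC^T$ and $\hat P^2=C\Gamma^2C^T$, where $\Gamma$ is diagonal with positive entries $\Gamma_i$. Put $d=\hat v-v_k$, $\bar v=v_k+d/2$, and

$$\Sigma_1=\tfrac14C(I+\Gamma)^2C^T,\qquad\Sigma_2=C\Gamma C^T+\tfrac14dd^T .$$

For $j\in I_k$, let $b=a_j^T(v_j-v_k)\ge\|P_ka_j\|$ and $\hat b=a_j^T(v_j-\hat v)\ge\|\hat Pa_j\|$. The triangle and Cauchy–Schwarz inequalities give

$$a_j^T\Sigma_1a_j\le\tfrac14(b+\hat b)^2,\qquad a_j^T\Sigma_2a_j\le b\hat b+\tfrac14(b-\hat b)^2=\tfrac14(b+\hat b)^2 .$$

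So both pairs $(\bar v,\Sigma_i^{1/2})$ are feasible at iteration $k$. Let $E_i=J(v_k,P_k)+J(\hat v,\hat P)-2J(\bar v,\Sigma_i^{1/2})$. In each $E_i$, the norm and trace terms have a nonnegative sum. The determinant terms then give

$$E_1\ge\sum_i\ln\frac{(1+\Gamma_i)^2}{4\Gamma_i}\ge0,\qquad E_2\ge\ln\Big(1+\tfrac14d^T(C\Gamma C^T)^{-1}d\Big).$$

Consider case (c), and let $\varrho=\|\hat Pa_k\|/\|P_ka_k\|$. If $\varrho\le1/2$, then some $\Gamma_i\le1/2$, so $E_1\ge\ln(9/8)$. If $\varrho>1/2$, we use the new cut, which gives $|a_k^Td|\ge\|\hat Pa_k\|$. Therefore
$$d^T(C\Gamma C^T)^{-1}d\ge\frac{(a_k^Td)^2}{a_k^TC\Gamma C^Ta_k}\ge\varrho,$$
and $E_2\ge\ln(9/8)$. In both situations (10) follows from the convexity of $\varphi$.

In case (b), let $\chi=f(x_k)-f(x_{k+1})$ and $\hat h=f(x_k)-t(\hat v)>\chi$. Since $\theta_k\ge h_k/(h_k+K\varepsilon)$, we have $\chi|\varphi'(h_k)|\ge1/2$. Because $E_1\ge0$, it is enough to show that

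$$\big[\varphi(\hat h-\chi)-\varphi(\hat h)\big]+\Big[\varphi(h_k)+\varphi(\hat h)-2\varphi\Big(\frac{h_k+\hat h}2\Big)\Big]\ge\ln(9/8).$$

Both brackets are nonnegative. If $\hat h\le2h_k$, the first is at least $\chi|\varphi'(2h_k)|\ge\chi|\varphi'(h_k)|/4\ge1/8$. If $\hat h>2h_k$, the second is at least $\ln\frac{(h_k+\hat h)^2}{4h_k\hat h}\ge\ln(9/8)$. □

**Lemma 3.4** *If $f(x_k)-f^*>\varepsilon$ at Step 3, then $\Psi_k^*\le1032K$.*

*Proof* Fix $j\in I_k$, and let $\ell(x)=f(u_j)+g_j^T(x-u_j)\le f(x)$. Both tests in Step 5 failed at iteration $j$, so

$$f(x_j)-\frac{\theta_jh_j}2+\gamma_j-\frac\varepsilon{8K}<f(u_j)\le(1-\theta_j)f(x_j)+\theta_j\ell(z(v_j)).$$

Using $\theta_j\ge1/(2K)$ and the arithmetic–geometric mean inequality, we obtain

$$\ell(z(v_j))-t(v_j)+\frac\varepsilon2\ \ge\ \frac{h_j+\varepsilon}4+\frac{\gamma_j}{\theta_j}\ \ge\ \sqrt{K\varepsilon\gamma_j}\ =\ \Delta\sqrt{\sigma g_j^TB_j^{-1}g_j}. \tag{11}$$

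Define $v^*$ by $z(v^*)=x^*$ and $t(v^*)=f^*+3\varepsilon/4$. Let
$$P^*=\operatorname{diag}\big((A_k/\sigma)^{-1/2},\nu\big),\qquad\nu=\min\{1,\varepsilon/(4H)\}.$$
By (11), $\ell(x^*)\le f^*$ and $B_j\preceq A_k$,
$$a_j^T(v_j-v^*)\ge\Delta\sqrt{\sigma g_j^TA_k^{-1}g_j}+\varepsilon/4\ge\|P^*a_j\|.$$
Also $f(x_k)-t(v^*)>\varepsilon/4$. Hence $(v^*,P^*)$ is feasible.

Since $\varepsilon<f(x_1)-f^*\le R\|g_0\|$, we have $\frac12\|v^*\|^2\le R^2/\Delta^2=1024K$. Furthermore $P^*\preceq I$, Step 6 ensures $\ln\det(A_k/\sigma)\le4K$, and Step 1 ensures $\ln(4H/\varepsilon)\le K$. Thus $J(v^*,P^*)\le1027K$ and $\varphi(\varepsilon/4)\le5K$. □

**Theorem 3.1** *Let $\omega$ be a modulus of any order $p\in[1,2]$, and let $f\in\mathcal F(\omega)$ have a minimizer within distance $R$ of $x_1$. Algorithm 1 returns an $\varepsilon$-solution after at most $10^5(1+\mathcal V)$ evaluations.*

*Proof* By Lemma 3.4, any returned point is an $\varepsilon$-solution. Whenever Step 4 is reached, the current cycle has had at most $10330K$ descents and cuts, by Lemma 3.3. It has had at most $3K$ updates, by Lemma 3.1 and Step 6. So a cycle uses at most $22000K$ evaluations.

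Let $\lambda=R\|g_0\|/\varepsilon$. From (6) with $x'=x^*$ and $g'=0$, we get $\omega^*(g_0)\le\lambda\varepsilon$. If $\lambda>1$, then $g_0/\sqrt\lambda\in W_\varepsilon$, so (4) gives $\ln\lambda\le2\mathcal V$. The first $K$ is therefore at most $1+2\mathcal V$.

By Lemma 3.1, $K$ is doubled only when $K<\mathcal V$. The values of $K$ thus sum to at most $2(1+2\mathcal V)$, which proves the bound. □

## 4 The lower bound

The vectors in (4) may be far from orthogonal, and their volume may come from many scales. We construct one hard problem for each scale, and nest these problems so that they must be solved in turn. Two tools are needed: a smoothing of the maximum that loses no logarithm, and a choice of shifts that keeps the scales from interfering.

### 4.1 An ordered smoothing of the maximum

Local smoothing was used for lower bounds in [7]. In the version below the arguments are ordered, and the constant in (ii) does not depend on their number.

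**Lemma 4.1** *For $m\ge1$ and $\tau>0$ there is a differentiable convex function $\Phi_\tau:\mathbb R^m\to\mathbb R$ with the following properties.*

1. *(i) The gradient lies in the unit simplex, and $\max_jv_j\le\Phi_\tau(v)\le\max_jv_j+m\tau$.*
2. *(ii) $\Phi_\tau(v+u)-\Phi_\tau(v)-\nabla\Phi_\tau(v)^Tu\le\min\{81\|u\|_\infty^2/(2\tau),\ 2\|u\|_\infty\}$.*
3. *(iii) On the set where $\max_{j>k}v_j\le\max_{i\le k}v_i$, the value and the gradient depend only on $v_1,\dots,v_k$, and the last $m-k$ components of the gradient vanish.*
4. *(iv) If $v_j\le v_m-2m\tau$ for all $j<m$, then $\Phi_\tau(v)=v_m$.*

*Proof* Let $\kappa_i=2^{-|i|}/3$ for $i\in\mathbb Z$, and let $(T\pi)_i=\sum_{j=1}^m\kappa_{i-j}\pi_j$. For $\pi$ in the simplex, $T\pi$ is a positive probability sequence whose neighboring entries have ratios in $[1/2,2]$. Define

$$\psi(\pi)=\sum_i(T\pi)_i\ln(T\pi)_i-\sum_i\kappa_i\ln\kappa_i .$$

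The tails are geometric, so $\psi$ is smooth near the simplex. It vanishes at the vertices.

For every $u\in\mathbb R^m$ we have $u_j=5(Tu)_j-2(Tu)_{j-1}-2(Tu)_{j+1}$. Hence $\|u\|_1\le9\|Tu\|_1$, and the Cauchy–Schwarz inequality gives

$$u^T\nabla^2\psi(\pi)u=\sum_i\frac{(Tu)_i^2}{(T\pi)_i}\ge\frac{\|u\|_1^2}{81}. \tag{12}$$

Also $\partial_j\psi=1+\sum_i\kappa_i\ln(T\pi)_{j+i}$, so $|\partial_j\psi-\partial_i\psi|\le|j-i|\ln2$. Now set

$$\Phi_\tau(v)=\max_\pi\Big\{\sum_j\pi_j\big(v_j+(m-j)\tau\big)-\tau\psi(\pi)\Big\},$$

where the maximum is over the simplex. The maximizer $\pi$ is unique and equals $\nabla\Phi_\tau(v)$. By (12), the left side of (ii) is at most
$$\max_{\pi'}\big\{(\pi'-\pi)^Tu-\tau\|\pi'-\pi\|_1^2/162\big\},$$
which proves (ii).

If $\pi_j>0$, the optimality conditions give
$$v_j-v_i\ge(j-i)\tau-|j-i|\tau\ln2\qquad\text{for all }i.$$
In particular $v_j>v_i$ for all $i<j$. Under the condition in (iii), the maximum is therefore attained on the face spanned by the first $k$ vertices, and (iii) follows. Taking $i=m$ proves (iv).

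The lower bound in (i) follows by choosing vertices. By (iii) with $k=1$, we have $\Phi_\tau(0)=(m-1)\tau$. Since $\Phi_\tau(v)\le\max_jv_j+\Phi_\tau(0)$, the upper bound holds too. □

### 4.2 Sign patterns from volumes

We use Šidák's inequality [18]: if $X_1,\dots,X_m$ are jointly Gaussian with mean zero, then $\Pr(|X_j|\le c_j\text{ for all }j)\ge\prod_j\Pr(|X_j|\le c_j)$. The counting argument in the next proof is of a kind familiar from [12,14,17]. The additional point is that the shifts can be kept small on a prescribed family of other vectors.

**Lemma 4.2** *Let $U$ be finite, and let $S\subset U$ attain $D(U,\rho)$, with $k=|S|\ge1$. Let $(w_j,\mu_j)$ be a finite family with $w_j\in U$, $0<\mu_j\le1$ and $\sum_j\mu_j\le3k$, which contains $(w,1)$ for each $w\in S$. Then there is a set $T\subset S$ with $|T|\ge k/20$ such that, for every $\xi\in\{-1,1\}^T$, some vector $d$ satisfies*

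$$\xi_ww^Td\ge1\ \ (w\in T),\qquad|w_j^Td|\le\frac{128}{\mu_j}\ \ (\text{all }j),\qquad\|d\|\le\frac{128\sqrt k}\rho. \tag{13}$$

*Proof* Work in orthonormal coordinates on $\operatorname{Span}S$, and let $Q$ be the matrix of the quadratic form $\rho^2\|d\|^2+\sum_j\mu_j(w_j^Td)^2$. By Lemma 2.2 and the choice of $S$,
$$\det Q\le e^{3k}\operatorname{vol}(S)^2 .$$

Let $d$ be Gaussian with mean zero and covariance $Q^{-1}$. The variance of $w_j^Td$ is at most $1/\mu_j$, and that of each coordinate is at most $\rho^{-2}$. Consider
$$\Omega=\{d:\ |w_j^Td|\le2/\mu_j\text{ for all }j,\ \ \|d\|_\infty\le2/\rho\}.$$
The inequalities of Šidák and Chebyshev give
$$\Pr(d\in\Omega)\ge(3/4)^k\prod_j(1-\mu_j/4)\ge e^{-4k/3}.$$

The map $d\mapsto(w^Td)_{w\in S}$ multiplies volumes by $\operatorname{vol}(S)$. The image of the Gaussian vector thus has density at most $(2\pi)^{-k/2}e^{3k/2}$. So the image of $\Omega$, which lies in $[-2,2]^k$, has volume at least $(\sqrt{2\pi}\,e^{-17/6})^k>8^{-k}$.

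This image meets at least $4^k$ cells of the grid of side $1/32$. Among the integer index vectors of these cells, choose a set $F$ of at least $2^k$ that agree modulo 2. Each coordinate takes at most 65 values on $F$.

A *pattern* is a set $T$ of coordinates together with a pair of distinct values for each of them. A set of index vectors *realizes* the pattern if all $2^{|T|}$ combinations of these values occur in it. We claim that a nonempty finite set $F$ realizes at least $|F|$ patterns. A singleton realizes the empty pattern. Otherwise, split $F$ according to the value of a nonconstant coordinate. If a pattern is realized by exactly $i\ge1$ of the parts, then $F$ realizes it and $\binom i2$ extensions of it to that coordinate. As $1+\binom i2\ge i$, the claim follows by induction.

Since $\binom{65}2=2080$, the number of available patterns with $|T|\le k/20$ is at most
$$\sum_{i\le k/20}\binom ki2080^i\le(20\cdot2080\,e)^{k/20}<2^k .$$
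So $F$ realizes a pattern with $|T|>k/20$. Its paired indices differ by at least 2. For each $\xi$ there are therefore $d^+,d^-\in\Omega$ with $\xi_ww^T(d^+-d^-)\ge1/32$ for all $w\in T$. Take $d=32(d^+-d^-)$. □

### 4.3 The hard functions

Put $\beta=2^{14/(p-1)}$ if $p>1$, and $\beta=2^{14}$ if $p=1$. In both cases $\beta\ge2^{14}$.

**Lemma 4.3** *Let $K\ge1$ be an integer, let $U\subset W_{\varepsilon/K}$ have at most $K$ elements, and let $\rho\ge2^{21}\varepsilon\sqrt K/R$. Let $\bar l\ge0$ be an integer, with $\bar l=0$ if $p=1$. For $0\le l\le\bar l$, let $S_l$ attain $D(U,\rho_l)$, where $\rho_l=(2\beta)^l\rho$. Then*
$$\mathcal C\ge\frac1{60}\sum_{l=0}^{\bar l}|S_l| .$$

*Proof* We may assume that $x_1=0$ and that some $S_l$ is nonempty. Write $k_l=|S_l|$.

*Choice of levels.* Let $\Lambda$ be the set of $l$ such that $k_j\le2^{|l-j|}k_l$ for all $j$. For any $i$, an index $l$ maximizing $2^{-|i-l|}k_l$ belongs to $\Lambda$, by the triangle inequality, and satisfies $k_i\le2^{-|i-l|}k_l$. Summing over $i$ gives $\sum_ik_i\le3\sum_{l\in\Lambda}k_l$.

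For $l\in\Lambda$, apply Lemma 4.2 to $S_l$ and $\rho_l$, with the family of all pairs $(w,4^{-|l-j|})$, $w\in S_j$, $0\le j\le\bar l$. The weights sum to at most $3k_l$. We obtain sets $T_l$ with

$$N\equiv\sum_{l\in\Lambda}|T_l|\ge\frac1{60}\sum_lk_l. \tag{14}$$

For each choice of signs $\xi_{l,w}$, $w\in T_l$, fix a vector $d_l$ satisfying (13). From now on, all level indices belong to $\Lambda$.

*Definition of $f$.* The function depends on the signs and on an ordering of each $T_l$. Define slopes, widths and heights by

$$\alpha_l=\frac{2^{13l}}{648},\qquad b_l=7776\,\varepsilon\beta^l,\qquad h_l=\frac{\alpha_lb_l}6=2\varepsilon(2^{13}\beta)^l,$$

and put
$$x^*=\sum_lb_ld_l,\qquad c_l=\sum_{j>l}b_jd_j .$$

For $w\in U$, let $\mu_l(w)$ be the largest $4^{j-l}$ with $j\le l$ and $w\in T_j$, or zero if there is none. Define the seminorm $|x|_l=\max_{w\in U}\mu_l(w)|w^Tx|$. For $j\le l$ we have $|x|_j\le4^{l-j}|x|_l$, and (13) gives $|d_j|_l\le128\cdot4^{l-j}$. Since $\beta\ge2^{14}$,

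$$\sum_{j<l}b_j|d_j|_l\le b_l/2,\qquad\sum_{j\le l}b_j|d_j|_l\le129\,b_l. \tag{15}$$

Level $l$ has two kinds of affine pieces:

$$\text{guards:}\quad\pm\alpha_l\mu_l(w)w^T(x-c_l)-776h_l\quad(w\in U),$$

$$\text{sign pieces:}\quad h_l-\alpha_l\xi_{l,w}w^T(x-c_l)\quad(w\in T_l).$$

With $\tau_l=h_l/(4K)$, define recursively

$$f_l(x)=\Phi_{\tau_l}\big(\text{guards},\ \text{sign pieces in the chosen order},\ f_l^-(x)\big). \tag{16}$$

Here the guards are listed in a fixed order, and $f_l^-$ is the function of the next lower level, or zero at the lowest level. Let $f$ be the function of the highest level.

There are $m\le3K+1$ arguments in (16), so $m\tau_l\le h_l$. By Lemma 4.1, all $f_l$ are convex and differentiable, and $f\ge f_l\ge0$.

*The minimizer.* By (13) and (15), every affine piece of level $l$ is at most $-2h_l$ at $x^*$. Property (iv), applied from the lowest level upwards, gives $f(x^*)=0$. Thus $x^*$ is a minimizer. Moreover,
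$$\|x^*\|\le7776\cdot128\,\frac{\varepsilon\sqrt K}\rho\sum_l2^{-l}\le R .$$

*The modulus.* Fix $s$, and put $\delta=\varepsilon/K$ and $r=\max_{w\in U}|w^Ts|/(2\delta)$. If $r>0$, then $U\subset W_\delta$ implies $\omega(s/r)\ge2\delta-\delta=\delta$. By (2),

$$\omega(s)\ge\delta\min\{r^2,r^p\}. \tag{17}$$

When $x$ is replaced by $x+s$, each argument in (16) changes by at most $2\delta\alpha_lr$. For the last argument this follows by induction from (i). Put $\zeta_l=\beta^{-l}r/648$. By (ii), the linearization error of $\Phi_{\tau_l}$ is at most

$$324\,\delta(2^{13}\beta)^l\min\{\zeta_l^2,\zeta_l\}\ \le\ \tfrac12(2^{13}\beta^{1-p})^l\,\delta\min\{r^2,r^p\}\ =\ 2^{-l-1}\delta\min\{r^2,r^p\}.$$

The linearization error of $f_l$ is at most this quantity plus that of $f_l^-$. Summing over the levels and using (17), we get $f\in\mathcal F(\omega)$.

*Lower levels are hidden.* Let $Y=\max\{h_l,\ \alpha_l|x-c_l|_l-776h_l\}$. By (15), every affine piece of a level $j<l$ is at most

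$$h_j+\alpha_j|x-c_j|_j\ \le\ h_j+2^{-11}\alpha_l\big(|x-c_l|_l+129b_l\big)\ \le\ h_j+\frac{1551}{2048}Y .$$

Applying (i) at each lower level gives, for all signs and orderings,

$$f_l^-(x)\le\frac{1551}{2048}Y+2\sum_{j<l}h_j\le Y. \tag{18}$$

*The adversary.* We choose the signs and orderings in response to a given deterministic method, following the resisting oracle of [15]. The levels are treated from the highest to the lowest, and level $l$ answers $|T_l|$ queries. When it begins, $c_l$ and all pieces of higher levels are already fixed.

At a query $x$, choose an unused $w\in T_l$ that maximizes $|w^T(x-c_l)|$. Give it the next position in the ordering, and choose its sign so that $\xi_{l,w}w^T(x-c_l)\le0$. At $x$, its piece is at least $h_l$, and at least every later sign piece of this level, whatever their signs. By (18), $f_l^-(x)$ is at most the maximum of this piece and the guards.

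Property (iii) shows that $f_l(x)$ and $\nabla f_l(x)$ do not depend on the choices still to be made. By (16), the same holds for $f(x)$ and $\nabla f(x)$. The answers are therefore consistent with every completion of the choices.

At each of the first $N$ queries we have $f(x)\ge h_l\ge2\varepsilon$. Treating the returned point as one more query shows that a method with fewer than $N$ evaluations fails. Now (14) proves the lemma. □

Let $\mathcal V_1$ be the maximum in (4) restricted to $k\le1$. Thus $\mathcal V_1$ is the positive part of $\ln(R\max_{w\in W_\varepsilon}\|w\|/\varepsilon)$.

**Theorem 4.1** *There is an absolute constant $c>0$ such that, for every $n$, every modulus $\omega$ of order $p$, and all $R,\varepsilon>0$, the deterministic complexity satisfies*

$$1+\mathcal C\ \ge\ c\,\max\Big\{p-1,\ \frac1{1+\mathcal V_1}\Big\}\,\mathcal V .$$

*Proof* Assume $\mathcal V>0$. Let $U=\{w_1,\dots,w_k\}$ attain (4), and put $\rho=\varepsilon\sqrt k/R$. Let $S$ attain $D(U,\rho)\ge\mathcal V$, and let $j=|S|$.

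Removing a vector from $S$ cannot increase $\operatorname{vol}(S)/\rho^{|S|}$. So each vector of $S$ is at distance at least $\rho$ from the span of the others. Consequently every subset $U'\subset S$ attains $D(U',\rho)$.

Choose $U'$ with $K=\lfloor2^{-42}j\rfloor$ elements. If $K\ge1$, Lemma 4.3 applies to $U'$ with $\bar l=0$ and gives $\mathcal C\ge K/60$. In all cases,

$$j\le2^{48}(1+\mathcal C). \tag{19}$$

Hadamard's inequality gives $\mathcal V\le D(U,\rho)\le j\mathcal V_1$. This proves the bound involving $\mathcal V_1$.

Now let $p>1$. Apply Lemma 4.3 to $U$, with $K=k$, with $2^{21}\rho$ in place of $\rho$, and with $\bar l$ so large that $D(U,2\beta\rho_{\bar l})=0$. Testing with $S_l$ gives
$$D(U,\rho_l)-D(U,2\beta\rho_l)\le|S_l|\ln(2\beta).$$
Since $\ln(2\beta)\le11/(p-1)$, summation yields

$$\mathcal V-15j\ \le\ D(U,2^{21}\rho)\ \le\ \frac{11}{p-1}\sum_l|S_l|\ \le\ \frac{660\,\mathcal C}{p-1}.$$

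Together with (19), this completes the proof. □

## 5 The dimension of the subspace

The methods of [6,21] may *linger*: they continue to work in the current subspace without accepting each new gradient into it. We now count only the accepted gradients, and assume that $f$ is differentiable.

A *subspace method* starts with $\mathcal G=\{0\}$. It may make any number of evaluations in $x_1+\mathcal G$, it enlarges $\mathcal G$ only by accepting a computed gradient, and it returns a point of $x_1+\mathcal G$. The extreme form of lingering is

$$x_{j+1}\in\arg\min\big\{f(x):x\in x_1+\operatorname{Span}\{g_1,\dots,g_j\}\big\},\qquad g_j=\nabla f(x_j). \tag{20}$$

This classical scheme was analyzed for Euclidean function classes by Drori and Taylor [5]. It turns out to be optimal in dimension for every modulus.

Let $\mathcal D$ be the largest $k$ such that $W_{\varepsilon/k}$ contains $k$ mutually orthogonal vectors of length at least $\varepsilon\sqrt k/R$. Put $\mathcal D=0$ if there is no such $k$.

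**Theorem 5.1** *Let $\omega$ be a modulus of any order $p\in[1,2]$, and consider differentiable $f\in\mathcal F(\omega)$ with a minimizer within distance $R$ of $x_1$.*

*(a) If the minimizers in (20) exist, that scheme finds an $\varepsilon$-solution after accepting at most $4\mathcal D+1$ gradients.*

*(b) There is such an $f$, for which the minimizers in (20) exist, on which every subspace method must accept at least $\lfloor2^{-26}\mathcal D\rfloor$ gradients to find an $\varepsilon$-solution.*

*Proof* (a) Put $k=\mathcal D+1$, $r=4k-3$ and $e_j=f(x_j)-f^*$. Suppose that $e_{r+1}>\varepsilon$. The gradients are mutually orthogonal, and $e_j\le g_j^T(x_j-x^*)=g_j^T(x_1-x^*)$. Bessel's inequality and the monotonicity of the $e_j$ give

$$\sum_{j\le r}\frac{e_j^2}{\|g_j\|^2}\le R^2,\qquad\sum_{j\le r}\frac{e_j-e_{j+1}}{e_j^2}\le\sum_{j\le r}\Big(\frac1{e_{j+1}}-\frac1{e_j}\Big)<\frac1\varepsilon .$$

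Hence at least $r-2(k-1)=2k-1$ indices satisfy both
$$\|g_j\|\ge e_j\sqrt k/R\qquad\text{and}\qquad e_j-e_{j+1}\le e_j^2/(k\varepsilon).$$

Choose $k$ of them with the same parity, and put $w_j=(\varepsilon/e_j)(g_{j+1}-g_j)$. These vectors are mutually orthogonal and have length at least $\varepsilon\sqrt k/R$. Since $g_{j+1}^T(x_j-x_{j+1})=0$, Lemma 2.1 gives
$$\omega^*(w_j)\le(\varepsilon/e_j)^2(e_j-e_{j+1})\le\varepsilon/k .$$
This contradicts the definition of $\mathcal D$.

(b) Let $x_1=0$, and assume $K=\lfloor2^{-26}\mathcal D\rfloor\ge1$. Take $K$ of the orthogonal vectors that define $\mathcal D$, and put

$$f(x)=\Phi_{\varepsilon/(2K)}\Big(2\varepsilon-\frac{w_1^Tx}{648},\ \dots,\ 2\varepsilon-\frac{w_K^Tx}{648},\ 0\Big).$$

The estimate following (17), with $l=0$, shows that $f\in\mathcal F(\omega)$. By Lemma 4.1(iv), $x^*=7776\,\varepsilon\sum_jw_j/\|w_j\|^2$ is a minimizer with value zero, and $\|x^*\|\le R$.

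Let $E_j=\operatorname{Span}\{w_1,\dots,w_j\}$. If $j<K$ and $x\in E_j$, then argument $j+1$ equals $2\varepsilon$ and no later argument exceeds it. So $f(x)\ge2\varepsilon$, and $\nabla f(x)\in E_{j+1}$ by (iii). By induction, $j<K$ accepted gradients span a subspace of $E_j$, which contains no $\varepsilon$-solution.

Finally, if $x\in E_j$ and $w_1^Tx,\dots,w_j^Tx$ are large, the optimality conditions in Lemma 4.1 make the first $j$ components of $\nabla\Phi$ vanish. Such an $x$ minimizes $f$ on $E_j$. The subspaces in (20) are therefore $E_1,\dots,E_K$, and the minimizers exist. □

## 6 Some consequences

We first evaluate (4) in three cases.

*The $\ell_q$ norms.* Let $\omega(s)=\frac L2\|s\|_q^2$ with $2\le q\le\infty$, and put $b=\sqrt{2LR^2/\varepsilon}$. The dual unit ball contains the coordinate vectors and lies in the Euclidean unit ball. Thus $\mathcal V=\max_{k\le n}k\ln(b/k)$ for every $q$. It follows that $1+\mathcal C$ has order $1+b$ for $b\le en$, and order $n\ln(b/n)$ for $b\ge en$. There is no logarithmic gap at $q=\infty$.

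*Quadratic moduli.* Let $\omega(s)=\frac12s^TMs$, where $M$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Then $W_\delta$ is the image of the unit ball under $\sqrt{2\delta}\,M^{1/2}$, and
$$\mathcal V=\max_k\ \frac12\sum_{i\le k}\ln\frac{2\lambda_iR^2}{k^2\varepsilon}.$$

*Data fitting.* Let $f(x)=\frac1m\sum_j\phi_j(a_j^Tx)$, where each $\phi_j$ is convex with modulus $L|t|^p$ and $\frac1m\sum_j\|a_j\|^2\le1$. By Jensen's inequality, $f$ has the modulus $L(s^TMs)^{p/2}$, where $M=\frac1m\sum_ja_ja_j^T$ has trace at most one. The set $W_\delta$ lies in the image of the unit ball under $2L^{1/p}\delta^{1-1/p}M^{1/2}$, and $\lambda_1\cdots\lambda_k\le k^{-k}$. Algorithm 1 therefore needs

$$O\big(1+(LR^p/\varepsilon)^{1/(2p-1)}\big)$$

evaluations, without access to the data $a_j$. The exponent for the isotropic class in high dimension is $2/(3p-2)$. Thus $1/2$ becomes $1/3$ for logistic regression, and $2$ becomes $1$ for least absolute deviations.

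The last result explains why quadratic models suffice. Replacing a norm by an ellipsoidal one can increase the smoothness constant by a factor $n$. Nevertheless, a suitable replacement increases the complexity only by a constant factor.

**Corollary 6.1** *Let $\omega(s)=\frac12|s|^2$ for an arbitrary norm, and fix $R$ and $\varepsilon$. There is a quadratic modulus $\tilde\omega\ge\omega$ such that $\mathcal C(\tilde\omega,R,\varepsilon)\le C\,(1+\mathcal C(\omega,R,\varepsilon))$, with an absolute constant $C$.*

*Proof* We use the optimal design argument of [8]. Put $K=\lfloor\mathcal V\rfloor+1$, $W=W_{\varepsilon/K}$ and $\rho=e\varepsilon\sqrt K/R$. Let $A=\rho^2I+KX$ have the largest determinant among all $X\in\operatorname{conv}\{ww^T:w\in W\}$. Lemmas 2.2 and 2.3 give $\ln\det(A/\rho^2)\le3K$. For $w\in W$, optimality gives

$$Kw^TA^{-1}w\le K\operatorname{tr}(A^{-1}X)=\operatorname{tr}(I-\rho^2A^{-1})\le\ln\det(A/\rho^2)\le3K .$$

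Hence $(2\varepsilon/K)|s|^2=\max_{w\in W}(w^Ts)^2\le3s^TAs$, so $\tilde\omega(s)=3Ks^TAs/(4\varepsilon)$ dominates $\omega$. By the formula for quadratic moduli, the quantity (4) for $\tilde\omega$ is at most
$$\tfrac32K+\max_kk\ln(\sqrt3\,eK/k)\le4K .$$
The claim follows from Theorems 3.1 and 4.1. □

## 7 Conclusions

For convex minimization with a known Euclidean distance bound, one BFGS method working in the gradient span has the optimal deterministic evaluation complexity for every smoothness norm, up to an absolute constant. For a general modulus of order $p>1$, it is optimal within a factor $O(1/(p-1))$. The number of evaluations is governed by the volumes spanned by vectors of $W_\delta$. The dimension of the subspace is governed by the orthogonal systems in $W_\delta$.

Several questions remain. For $p=1$ the evaluation bounds may differ by the logarithmic factor $1+\mathcal V_1$, and Theorem 4.1 does not cover randomized methods. The optimal number of evaluations and the optimal dimension are attained here by two different methods, and we do not know whether one method can attain both. The constants are large, and no claim is made about the practical performance of Algorithm 1.

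## References

1. Allen-Zhu, Z., Orecchia, L.: Linear coupling: an ultimate unification of gradient and mirror descent. In: Innovations in Theoretical Computer Science (2017)
2. Bubeck, S., Lee, Y.T.: Black-box optimization with a politician. arXiv:1602.04847 (2016)
3. Bullins, B., Guzmán, C., Martínez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)
4. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)
5. Drori, Y., Taylor, A.B.: Efficient first-order methods for convex minimization: a constructive approach. Math. Program. **184**, 183–220 (2020)
6. Gill, P.E., Leonard, M.W.: Reduced-Hessian quasi-Newton methods for unconstrained optimization. SIAM J. Optim. **12**, 209–237 (2001)
7. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)
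8. Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Can. J. Math. **12**, 363–366 (1960)
9. Liu, Y., Zhao, H., Xu, Y., Yue, P., Fang, C.: Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218 (2023)
10. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
11. Martínez-Rubio, D., Bullins, B., Guzmán, C., Molina, M.: Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880 (2026)
12. Mendelson, S., Vershynin, R.: Entropy and the combinatorial dimension. Invent. Math. **152**, 37–55 (2003)
13. Mokhtari, A., Patitucci, F.: Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608 (2026)
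14. Natarajan, B.K.: On learning sets and functions. Mach. Learn. **4**, 67–97 (1989)
15. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Nesterov, Yu.: Universal gradient methods for convex optimization problems. Math. Program. **152**, 381–404 (2015)
17. Pajor, A.: Sous-espaces $\ell_1^n$ des espaces de Banach. Hermann, Paris (1985)
18. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. J. Am. Stat. Assoc. **62**, 626–633 (1967)
19. Siegel, D.: Implementing and modifying Broyden class updates for large scale optimization. Report DAMTP 1992/NA12, University of Cambridge (1992)
20. Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Soviet Math. Dokl. **37**, 226–230 (1988)
21. Wang, Z.-H., Yuan, Y.-X.: A subspace implementation of quasi-Newton trust region methods for unconstrained optimization. Numer. Math. **104**, 241–269 (2006)
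22. Optimal oracle complexity across all dimensions with quadratic work per iteration. Preprint, arXiv:2612.37288 (2026)
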